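# Distributed Rumor Blocking with Randomized Responses: An $e/(e-1)$ Bound for the Rumor-aware Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Wu and Du studied agents who fight a rumor without cooperating. In their rumor-aware game, an equilibrium is within a factor $2$ of the optimum under best responses, and within $\frac{2e-1}{e-1}\approx2.58$ under $(1-1/e)$-approximate responses. Keeping their model and utilities, we give a randomized $(1-1/e)$-approximate response for agents with seed budgets. It is computable in polynomial time up to an arbitrarily small additive error. Equilibria of this response exist, and each of them is within $\frac{e}{e-1}\approx1.58$ of the optimum in expectation. No pure $(1-1/e)$-approximate response has this property, and no polynomial-time central planner has a better constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the rumor-oblivious game, the same response has equilibria and gives the factor $2$. For arbitrary action spaces, with no bound on running time, the rumor-aware factor $\frac{e}{e-1}$ is attained by a response that keeps a fraction $\alpha^*\approx0.8438$ of the best private utility. This fraction is the largest possible for rules that treat nodes symmetrically and use only the agent's own utility.

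## I. Introduction

A false story in a social network can be contained by a correction that reaches users first. Corrections often come from several organizations, each with its own budget and its own contacts. Since nobody coordinates them, it is natural to ask how much protection is lost.

Tong, Wu and Du [1] posed this question for the peer-to-peer independent cascade (PIC) model. The social utility is the expected number of users who escape the rumor. An agent earns its marginal contribution in the *rumor-aware* game, and the spread of its own cascade in the *rumor-oblivious* game. They proved that Nash equilibria of both games are $2$-approximations. Under a budget, however, a best response is NP-hard to find. For $(1-1/e)$-approximate responses they obtained the factor $\frac{2e-1}{e-1}$ in the rumor-aware game [1, Theorem 5], and no guarantee in the other game.

These constants cannot be lowered while the response is left unspecified (Fact 1). We therefore ask which approximate response the agents should use. Our answer is that an agent with budget $b$ should choose the distribution over nodes that would serve it best if it could draw $b+1$ independent seeds, and then draw only $b$. We call this the *spare-seed response*. It uses only the agent's own utility, yet its equilibria have a better worst case than exact Nash equilibria. Table I summarizes the comparison.

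| Response | Action spaces | Share of best private utility | Factor at equilibrium |
|---|---|---|---|
| Best response [1] | arbitrary | $1$ | $2$ |
| Unspecified approximate response [1] | budgets | $1-1/e$ | $\frac{2e-1}{e-1}$ |
| Spare-seed response (Theorems 1, 2) | budgets | above $1-1/e$ | below $\frac{e}{e-1}$ |
| Damped response (Theorem 3) | arbitrary | $\alpha^*\approx0.8438$ | $\frac{e}{e-1}$ |

*Table I. The rumor-aware game. Each factor holds in expectation for every equilibrium of the stated response.*

**Contribution.**

- For total budget $B$, every spare-seed equilibrium of the rumor-aware game attains a fraction $1-(\frac{B}{B+1})^{B+1}>1-1/e$ of the optimum. This value is exact for every vector of budgets.
- In the rumor-oblivious game with budgets, spare-seed equilibria exist and are $2$-approximations.
- Under budgets, a simple learning process attains both guarantees on average over polynomially many rounds, up to a small additive error.
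- We determine the largest $\alpha$ for which an $\alpha$-approximate symmetric rule (Definition 4) can guarantee $\frac{e}{e-1}$ in the rumor-aware game. No symmetric rule improves on $\frac{e}{e-1}$ in that game or on $2$ in the other.

**Organization.** Sec. II reviews earlier work and Sec. III recalls the model. The guarantees are in Sec. IV and the matching lower bounds are in Sec. V. Sec. VI lists open questions. Longer proofs are deferred to Appendix A.

## II. Related Work

Kempe *et al.* [2] established the submodular approach to influence diffusion, and Budak *et al.* [3] applied it to limiting misinformation. Borgs *et al.* [4] exploited the representation of influence as a coverage function, as did Tong *et al.* [5] for rumor blocking. We use the same representation. For maximum coverage, the greedy ratio $1-1/e$ of Nemhauser *et al.* [6] is optimal by a theorem of Feige [7].

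The factor $2$ for equilibria comes from Vetta's valid utility systems [8]. Avigdor-Elgrabli *et al.* [9] showed that it is tight in a related influence game. Blum *et al.* [10] and Roughgarden [11] extended such bounds to no-regret play, and Theorem 5 follows their method. Closest in aim is the recent work of Singh and Brown [12], [13], who use noisy best responses to escape poor equilibria of submodular games. For two players, they show that a Nash equilibrium to which their algorithm converges exceeds half of the optimum by a term controlled by the noise. Our results use the coverage structure and reach $1-1/e$ for any number of players.

The ratio $1-1/e$ is known to be attainable when the agents' objectives may be redesigned. Gairing [14] did so for covering games, Filmus and Ward [15] used a related potential for local search, and Zhang *et al.* [16] used surrogate gradients for cooperative online learning. Ramaswamy *et al.* [17] studied the effect of such designs on the best equilibrium. A redesigned objective need not respect an agent's real utility. For example, with two resources of weights $1$ and $1/3$, Gairing's rule keeps two agents on the first resource, where each contributes nothing although $1/3$ is available. Here each agent must approximately maximize its original utility, as in [1].

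Drawing seeds independently from an optimized distribution is the bounded-lottery rounding of Dughmi [18], an instance of the convex rounding of Dughmi *et al.* [19]. The concavity we use is theirs. Collet and Korman [20] and Korman and Rodeh [21] compared equilibria with optimal symmetric randomization when all players search the same disjoint sites. Our additions are the spare draw, which controls all equilibria for overlapping influence sets and unequal agents, and the threshold $\alpha^*$.

## III. Model

### A. Influence Diffusion

The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes and a propagation probability on each edge. The rumor $C_r$ starts from a fixed set $a_r$, and the positive cascade $C_i$ starts from $a_i\subseteq V\setminus a_r$, for $1\le i\le k$.

In each step of the PIC model, an active node picks a uniformly random out-neighbor that it has not yet tried, regardless of that neighbor's state. The attempt succeeds with the probability of the edge. A node permanently joins the first cascade that reaches it. Ties follow the priority order $C_r,C_1,\dots,C_k$, highest first.

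### B. Realizations

A *realization* $g$ fixes all random choices. Each edge is independently live with its propagation probability, and each node orders its out-neighbors uniformly at random. A live edge $(u,v)$ has length equal to the rank of $v$ in the order of $u$. Let $\mathrm{dis}^g$ denote distance along live edges. Sampling $g$ and then diffusing deterministically reproduces the PIC process [1, Theorem 1].

The next lemma extends the criterion of [1] for rumor activation to all cascades.

**Lemma 1.** *In a realization, a node is activated if and only if some seed is at finite distance from it. It joins the cascade of highest priority among those whose seed sets are nearest to it.*

*Proof.* See Appendix A-A.

## IV. A Game-Theoretical Analysis

### A. Some Notations

Agent $i$ has a nonempty *pool* $V_i\subseteq V\setminus a_r$ and a nonempty action space $\mathcal A_i\subseteq2^{V_i}$. Under the *budget constraint*, $\mathcal A_i$ consists of the subsets of $V_i$ with at most $B_i$ nodes, where $1\le B_i\le n$. Pools may differ and may overlap. Put $B=\sum_iB_i$.

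A full-action is $A=(a_1,\dots,a_k)$, and $A(i,a)$ is obtained by replacing $a_i$ with $a$. A full-strategy $S$ gives each agent an independent distribution over its actions. A function evaluated at $S$ means its expectation. We write $\langle x,m\rangle=\sum_vx(v)m(v)$ and $x(R)=\sum_{v\in R}x(v)$. Finally, let
$$c_b=1-\Big(\frac b{b+1}\Big)^{b+1}>1-\frac1e .$$

### B. Social Utility

The social utility $\gamma(A)$ is the expected number of nodes not activated by the rumor. By Lemma 1 it depends only on the union of the positive seeds. Let $\Omega=(o_1,\dots,o_k)$ be a full-action maximizing it, and let
$$f(X)=\gamma(X)-\gamma(\emptyset)$$
be the expected number of nodes *saved* by the seeds $X$. An approximation ratio for $f$ implies the same ratio for $\gamma$.

Let $\sigma_i(A)$ be the expected number of $C_i$-active nodes. The private utility is $\delta_i(A)=\gamma(A)-\gamma(A(i,\emptyset))$ in the rumor-aware game and $\delta_i(A)=\sigma_i(A)$ in the rumor-oblivious game. Given the distribution of the other agents' actions, agent $i$ faces the set function
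$$h_i(X)=\mathbb E\,\delta_i(A(i,X)),\qquad X\subseteq V_i .$$
A strategy is an *$\alpha$-approximate response* if it earns at least $\alpha\max_{a\in\mathcal A_i}h_i(a)$ in expectation.

**Definition 1 (Coverage Function).** A set function $h$ is a *coverage function* if $h(X)=\sum_{R\ne\emptyset}w_R\,\mathbf 1[X\cap R\neq\emptyset]$ with all $w_R\ge0$. Here $R$ ranges over subsets of the ground set. By Möbius inversion, $h$ determines its weights.

**Lemma 2.** *The function $f$ and, in both games, every $h_i$ are coverage functions of total weight at most $n$.*

*Proof.* See Appendix A-B.

The following inequality will be applied both to the draws of one agent and to the draws of all agents.

**Lemma 3.** *Let $h$ be a coverage function. Let $X$ be the set of nodes obtained from $b$ independent draws with distributions $y_1,\dots,y_b$, and put $m(v)=\mathbb E[h(X\cup\{v\})-h(X)]$. Then, for every set $O$,*
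$$\mathbb E\,h(X)\ \ge\ c_b\,h(O)+\sum_{j=1}^b\langle y_j,m\rangle-\sum_{v\in O}m(v).$$

*Proof.* By linearity, assume that $h(X)=\mathbf 1[X\cap R\ne\emptyset]$. Put $q=\prod_j(1-y_j(R))$ and $s=\sum_jy_j(R)$. Then $m(v)=q\,\mathbf 1[v\in R]$, and the claim reads
$$1-q\ \ge\ c_b\,\mathbf 1[O\cap R\neq\emptyset]+qs-q\,|O\cap R| .$$

Suppose first that $O\cap R=\emptyset$. The quantity $qs$ is at most the probability that exactly one draw lies in $R$. Hence $qs\le1-q$, as required.

Otherwise it suffices to show $qs\le1-c_b$. The $b+1$ nonnegative numbers $1-y_1(R),\dots,1-y_b(R),s$ have sum $b$ and product $qs$. The AM–GM inequality gives $qs\le(\frac b{b+1})^{b+1}$. ∎

### C. Private Utility and the Equilibrium

Assume the budget constraint. Agent $i$ *plays the lottery* $x_i$, a distribution on $V_i$, by drawing $B_i$ nodes independently from $x_i$ and seeding them. Every outcome respects its budget. The gain from a spare seed at $v\in V_i$ is
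$$m_i(v)=\mathbb E\big[h_i(a_i\cup\{v\})-h_i(a_i)\big]=\sum_{R\ni v}w_{i,R}\,(1-x_i(R))^{B_i},$$
where $w_{i,R}$ are the weights of $h_i$. Thus $m_i$ is the gradient of the concave function
$$\Phi_i(x_i)=\frac1{B_i+1}\sum_Rw_{i,R}\Big(1-(1-x_i(R))^{B_i+1}\Big).$$
Up to the constant factor, $\Phi_i$ is the utility of $B_i+1$ draws.

**Definition 2 (Spare-seed Response).** The lottery $x_i$ is an *$\varepsilon$-spare-seed response* if
$$\langle x_i,m_i\rangle\ge\max_{v\in V_i}m_i(v)-\varepsilon .$$
A full-strategy in which every agent plays such a response to the others is an *$\varepsilon$-spare-seed equilibrium*. We omit $\varepsilon$ when it is $0$. In that case the condition says that $x_i$ maximizes $\Phi_i$.

For an action $a\in\mathcal A_i$, define
$$\Delta_i(a)=\sum_{v\in a}m_i(v)-B_i\langle x_i,m_i\rangle .$$
Since $m_i\ge0$ and $|a|\le B_i$, an $\varepsilon$-spare-seed response satisfies
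$$\Delta_i(a)\le B_i\varepsilon\qquad\text{for all }a\in\mathcal A_i. \tag{1}$$

**Theorem 1.** *Under the budget constraint, the following hold in both games.*

*(a) Against any strategies of the other agents, an $\varepsilon$-spare-seed response earns at least $c_{B_i}\max_{a\in\mathcal A_i}h_i(a)-B_i\varepsilon$.*

*(b) Let $\varepsilon,\zeta\in(0,1)$. Given the network and samples of the other agents' actions, such a response can be found with probability $1-\zeta$ in time polynomial in $n$, $k$, $1/\varepsilon$ and $\log(1/\zeta)$.*

*(c) A spare-seed equilibrium exists.*

*Proof.* For any lottery $x_i$, Lemma 3 applied to $h_i$ gives
$$\delta_i(S)\ge c_{B_i}h_i(a)-\Delta_i(a). \tag{2}$$
Together with (1), this proves (a). For (b) and (c), see Appendix A-C. ∎

#### 1) Rumor-aware Game

The main result is the following.

**Theorem 2.** *In the rumor-aware game under the budget constraint, every $\varepsilon$-spare-seed equilibrium $S$ satisfies*
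$$f(S)\ge c_B\,f(\Omega)-B\varepsilon\qquad\text{and}\qquad\gamma(S)\ge c_B\,\gamma(\Omega)-B\varepsilon .$$
*In particular, every spare-seed equilibrium is an $\frac e{e-1}$-approximation.*

*Proof.* Let $X$ be the union of all seeds, and put $m(v)=\mathbb E[f(X\cup\{v\})-f(X)]$. The term $\gamma(A(i,\emptyset))$ in $\delta_i$ does not depend on $a_i$. Hence $m_i(v)=m(v)$ for every $i$ and every $v\in V_i$.

The set $X$ comes from $B$ independent draws, of which $B_i$ have distribution $x_i$. Apply Lemma 3 to $f$ with $O=\bigcup_io_i$. Since $m\geq 0$, we have $\sum_{v\in O}m(v)\le\sum_i\sum_{v\in o_i}m(v)$. So for arbitrary lotteries,
$$f(S)\ge c_Bf(\Omega)-\sum_i\Delta_i(o_i). \tag{3}$$
Now (1) gives the first claim. Adding $\gamma(\emptyset)\ge c_B\gamma(\emptyset)$ gives the second. ∎

If all pools coincide, an $\varepsilon$-spare-seed equilibrium can itself be computed efficiently. Run the algorithm of Theorem 1(b) on $f$ with $B$ draws, and let every agent use the resulting distribution.

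**Arbitrary action spaces.** If running time is not a concern, the agents can keep more of their private utility, and no budget structure is needed. For $p\in[0,1]$, let
$$\psi(p)=\frac{1-p}{p}\ln\frac1{1-p}=1-\sum_{j\ge1}\frac{p^j}{j(j+1)},$$
where the series defines the values at $0$ and $1$. The series shows that $\psi$ is continuous and decreasing, with $1-p\le\psi(p)\le1$. Define
$$\varphi(p)=\int_0^p\psi(t)\,dt,\qquad\alpha^*=\min_{0\le p\le1}\big[p+(1-p)\psi(p)\big]\approx0.8438 .$$

**Definition 3 (Damped Response).** For a strategy of agent $i$, let $p_{i,R}=\Pr[a_i\cap R\ne\emptyset]$. A *damped response* is a strategy maximizing the concave function $\sum_Rw_{i,R}\,\varphi(p_{i,R})$.

**Theorem 3.** *In the rumor-aware game with arbitrary action spaces, every damped response is $\alpha^*$-approximate. There is a full-strategy $S$ in which all agents play damped responses, and every such $S$ satisfies $f(S)\ge(1-1/e)f(\Omega)$.*

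*Proof.* See Appendix A-D.

#### 2) Rumor-oblivious Game

Here Vetta's argument [8], applied to the spare-seed gains, loses nothing to the approximation.

**Theorem 4.** *In the rumor-oblivious game under the budget constraint, every $\varepsilon$-spare-seed equilibrium $S$ satisfies $\gamma(S)\ge\frac12(\gamma(\Omega)-B\varepsilon)$.*

*Proof.* Fix a realization $g$ and a full-action $A$. Suppose that $u$ is rumor-active under $A$ but not under $\Omega$. By Lemma 1, some $i$ and some $v\in o_i$ satisfy
$$\mathrm{dis}^g(v,u)<\mathrm{dis}^g(a_r,u)\le\mathrm{dis}^g(a_j,u)\qquad\text{for all }j .$$
Adding $v$ to $a_i$ therefore wins $u$ for $C_i$, and it loses no node of $C_i$. Summing over $u$ and taking expectations gives
$$\gamma(\Omega)-\gamma(S)\le\sum_i\sum_{v\in o_i}m_i(v)=\sum_i\Delta_i(o_i)+\sum_iB_i\langle x_i,m_i\rangle .$$
Inequality (2) with $a=\emptyset$ gives $B_i\langle x_i,m_i\rangle\le\sigma_i(S)$. Moreover $\sum_i\sigma_i(S)\le\gamma(S)$. So for arbitrary lotteries,
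$$2\gamma(S)\ge\gamma(\Omega)-\sum_i\Delta_i(o_i). \tag{4}$$
The theorem follows from (1). ∎

#### 3) Repeated Play

The guarantees can be obtained without computing an equilibrium. Consider the following process with $T$ rounds.

> **Algorithm 1 (Spare-seed Learning).** Agent $i$ starts with $x_i^1$ uniform on $V_i$. In round $t$:
>
> 1. It plays the lottery $x_i^t$. Let $A^t$ be the resulting full-action.
> 2. In a fresh realization, it computes for each $v\in V_i$ the increase $\hat m_i^t(v)\in[0,n]$ in its private utility from adding $v$ to $a_i^t$.
> 3. It sets $x_i^{t+1}(v)\propto x_i^t(v)\exp(\lambda\,\hat m_i^t(v)/n)$, where $\lambda=\sqrt{8\ln n/T}$.

**Theorem 5.** *Assume the budget constraint and let $\varepsilon_T=n\sqrt{\ln n/(2T)}$. If all agents run Algorithm 1, then*
$$\frac1T\sum_t\mathbb E\,\gamma(A^t)\ \ge\ \begin{cases}c_B\,\gamma(\Omega)-B\varepsilon_T&\text{in the rumor-aware game,}\\[2pt] \frac12\big(\gamma(\Omega)-B\varepsilon_T\big)&\text{in the rumor-oblivious game.}\end{cases}$$
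*In either game, suppose that agent $i$ runs Algorithm 1 while the others act arbitrarily on the basis of past rounds. Then for every $a\in\mathcal A_i$,*
$$\frac1T\sum_t\mathbb E\,\delta_i(A^t)\ge\frac{c_{B_i}}T\sum_t\mathbb E\,\delta_i(A^t(i,a))-B_i\varepsilon_T .$$

*Proof.* Exponential weights with rate $\lambda$, on at most $n$ options with gains in $[0,1]$, has regret at most $\frac{\ln n}\lambda+\frac{\lambda T}8$ on every sequence of gains [22, Theorem 2.2]. Hence, for every $v\in V_i$,
$$\sum_t\hat m_i^t(v)\le\sum_t\langle x_i^t,\hat m_i^t\rangle+T\varepsilon_T .$$
Given the past, $x_i^t$ is fixed and $\hat m_i^t$ has mean $m_i^t$, the spare-seed gain of round $t$. Sum over the at most $B_i$ nodes of $a$, noting that the right side is nonnegative. Taking expectations gives $\frac1T\sum_t\mathbb E\,\Delta_i^t(a)\le B_i\varepsilon_T$. Now apply (2), (3) or (4) in each round conditionally on the past, and average. ∎

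## V. Discussions on the Limits of Response Rules

Our examples are coverage functions, which the following construction turns into PIC networks.

Let $F$ be a coverage function on a ground set $U$ with $M$ sets of positive weight. Choose $K$ so that $Kw_R\ge2$ for each such set $R$. The network contains $U$ and, for each such $R$, a separate directed path starting at its own rumor seed:

- The node $z_R$ lies $M+1$ edges from the start of the path.
- The *tail* of the path, from $z_R$ onward, has $\lceil Kw_R\rceil$ nodes.
- There is an edge $(v,z_R)$ for every $v\in R$.
- The last edge of the path has probability $Kw_R-\lceil Kw_R\rceil+1$. All other edges have probability $1$.

**Lemma 4.** *In this network, $f(X)=KF(X)$ for all $X\subseteq U$, and $\gamma(\emptyset)\le|U|+M$.*

*Proof.* A seed $v\in R$ has at most $M$ out-neighbors, so it reaches $z_R$ by step $M$. The rumor reaches $z_R$ at step $M+1$. The cascade that takes $z_R$ activates $Kw_R$ tail nodes in expectation. Without positive seeds, only $U$ and the last nodes of the paths can escape the rumor. ∎

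As $K\to\infty$, ratios of $\gamma$ therefore tend to ratios of $F$.

**Fact 1.** *Consider the rumor-aware game with unit budgets and $V_i=V\setminus a_r$. Let $0<\alpha\le1$. The ratio $\gamma(\Omega)/\gamma(A)$ can exceed any number below*

*(a) $1+1/\alpha$, for a full-action $A$ consisting of $\alpha$-approximate responses;*

*(b) $1+\alpha$, for a full-action $A$ in which each agent plays its only pure $\alpha$-approximate response.*

*An example.* We adapt the standard bad example for local interchange (cf. [6]). Let $U=\{v_1,\dots,v_k,y_1,\dots,y_k\}$ and $\beta>1/k$. Give weight $1/k$ to each pair $\{v_i,y_j\}$ and weight $\beta-1/k$ to each singleton $\{y_j\}$.

Let $a_i=\{v_i\}$. Agent $i$ earns $K$, and for large $K$ any other action earns at most $K\beta$. Also $F(A)=k$ and $F(\{y_1,\dots,y_k\})=k+k\beta-1$. Take $k$ large, with $\beta=1/\alpha$ for (a) and $\beta$ just below $\alpha$ for (b). ∎

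Part (a) shows that the constants $2$ and $\frac{2e-1}{e-1}$ of [1] are tight. (The value $\frac{2e+1}{e+1}$ printed in a few places in [1] is thus a misprint.) Part (b) with $\alpha=1$ shows that the greedy response, which is exact for unit budgets, cannot beat $2$. With $\alpha=1-1/e$, it shows that no pure $(1-1/e)$-approximate response beats $2-1/e$, which exceeds $\frac e{e-1}$. Randomization is therefore necessary.

**Fact 2.** *For every vector of budgets, the constant $c_B$ in Theorem 2 is best possible.*

*An example.* Let $q=(\frac B{B+1})^B$ and $\xi=\frac1{L(B+1)}$. Take an additive $F$ with $B$ nodes of weight $1$ and $L$ nodes of weight $q(1-\xi)^{-B}$, all in a common pool. Each agent gives probability $\frac1{B+1}$ to every node of the first kind and $\xi$ to every node of the second kind.

All spare-seed gains are equal, so this is a spare-seed equilibrium. As $L\to\infty$, its value tends to $B(1-q)+\frac{qB}{B+1}=Bc_B$. The optimum is at least $B$. ∎

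**Fact 3.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, on every instance, a full-action $A$ with $\mathbb E\,\gamma(A)\ge(1-1/e+\varepsilon)\gamma(\Omega)$. This holds even for unit budgets and $V_i=V\setminus a_r$.*

*Proof.* Maximum $k$-coverage is NP-hard to approximate within any constant above $1-1/e$ [7]. Embed an instance $F$, which has integer weights, with $K=\lceil2(M^2+M+|U|)/\varepsilon\rceil$.

Given $A$, replace each seed on the path of a set $R$ by a member of $R$. This yields $X\subseteq U$ with $|X|\le k$ and $\gamma(A)\le KF(X)+M^2+M+|U|$. The supposed algorithm would thus approximate maximum coverage within $1-1/e+\varepsilon/2$ in expectation. The best of several runs would achieve $1-1/e+\varepsilon/4$ with high probability. ∎

The remaining bounds need no complexity assumption. They use *one-seed games*, in which each agent selects exactly one node of its pool.

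**Definition 4 (Symmetric Rule).** A *symmetric rule* assigns to every coverage function on a pool a nonempty convex set of distributions on that pool. The assignment commutes with renaming nodes and is unchanged by positive scaling of the function. An *equilibrium of the rule* is a full-strategy in which each agent $i$ plays a distribution assigned to $h_i$.

In one-seed games, mixed best responses, spare-seed responses and damped responses are all symmetric rules.

**Theorem 6.** *Every symmetric rule has the following properties in one-seed games.*

*(a) In the rumor-aware game, it has equilibria with $\gamma(\Omega)/\gamma(S)$ above any number less than $\frac e{e-1}$.*

*(b) In the rumor-oblivious game, it has equilibria with $\gamma(\Omega)/\gamma(S)$ above any number less than $2$.*

*(c) If all its responses are $\alpha$-approximate for some $\alpha>\alpha^*$, then it has a rumor-aware equilibrium with $\gamma(S)<(1-1/e)\gamma(\Omega)$.*

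*Proof.* See Appendix A-E.

By Theorems 3 and 6(c), $\alpha^*$ is exactly the largest private guarantee of a symmetric rule that is compatible with the factor $\frac e{e-1}$.

## VI. Conclusion and Future Work

With spare-seed responses, budgeted agents in the rumor-aware game match the worst-case guarantee of an efficient central planner. Each of them still approximately maximizes its original utility.

We have not shown that agents who update their lotteries in turn converge to an equilibrium. For unequal pools, our efficient guarantee is the time average in Theorem 5, and the complexity of finding a spare-seed equilibrium remains open. It would also be interesting to find the best social factor of an $\alpha$-approximate symmetric rule for $\alpha^*<\alpha<1$.

## Appendix A. Proofs

### A. Proof of Lemma 1

An active node tries its neighbors on a schedule fixed by $g$. Hence the activation time $t(u)$ is the distance to $u$ from the union of all seed sets. We identify the cascade of $u$ by induction on $t(u)$. For $t(u)=0$, the claim is the priority rule.

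For $0<t(u)<\infty$, call $w$ a *parent* of $u$ if $(w,u)$ is live and has length $t(u)-t(w)$. The parents are exactly the nodes whose attempts on $u$ succeed at time $t(u)$. A cascade is nearest to $u$ if and only if it is nearest to some parent. By induction, each parent carries the highest of its nearest cascades. The node $u$ joins the highest of these. ∎

### B. Proof of Lemma 2

Fix $g$ and a node $u$ with $\mathrm{dis}^g(a_r,u)<\infty$. By Lemma 1, the seeds $X$ save $u$ exactly when they meet
$$\{v:\mathrm{dis}^g(v,u)<\mathrm{dis}^g(a_r,u)\}.$$
Summing over $u$ and averaging over $g$ shows that $f$ is a coverage function of total weight at most $n$. Denote its weights by $w_R$. In the rumor-aware game,
$$h_i(X)=\sum_Rw_R\,\Pr[\text{no other agent seeds a node of }R]\;\mathbf 1[X\cap R\ne\emptyset]. \tag{5}$$
Replacing each $R$ by $R\cap V_i$ gives a coverage function on $V_i$.

In the rumor-oblivious game, fix $g$, $u$ and the other agents' actions. Let $R$ consist of the nodes $v\in V_i$ whose distance to $u$ is finite, smaller than that of every cascade above $C_i$, and at most that of every cascade below $C_i$. By Lemma 1, $u$ is $C_i$-active exactly when $X$ meets $R$. Sum over $u$ and average. ∎

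### C. Proof of Theorem 1(b) and (c)

**(b)** We use the Frank–Wolfe method with estimated gradients. Write $b=B_i$ and start from any distribution $x$. In each iteration, estimate every $m_i(v)$ to within $\varepsilon/8$ by simulation. Let $\tilde m$ be the estimate and let $v$ maximize it.

If $\tilde m(v)-\langle x,\tilde m\rangle\le3\varepsilon/4$, stop. Then $x$ is an $\varepsilon$-spare-seed response.

Otherwise, let $e_v$ be the point mass at $v$. The derivative of $\Phi_i$ in the direction $e_v-x$ exceeds $\varepsilon/2$. The second derivative along this segment is at least $-bn$, since the total weight is at most $n$. Moving to $x+\frac\varepsilon{2bn}(e_v-x)$ therefore increases $\Phi_i$ by at least $\frac{\varepsilon^2}{8bn}$.

Since $0\le\Phi_i\le\frac n{b+1}$, there are at most $8n^2/\varepsilon^2$ moves. Each simulated gain lies in $[0,n]$ and is found by shortest-path computations. By Hoeffding's inequality, $O(n^2\varepsilon^{-2}\log\frac n{\varepsilon\zeta})$ fresh simulations per iteration make all estimates accurate with probability $1-\zeta$.

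**(c)** A game has an equilibrium if its strategy sets are nonempty, compact and convex, and each payoff is jointly continuous and concave in the player's own strategy [23]. The weights $w_{i,R}$ are polynomials in the other agents' lotteries. So this theorem applies to the payoffs $\Phi_i$. ∎

### D. Proof of Theorem 3

Existence follows from [23], as above. Let $w_R$ be the weights of $f$, and put $r_{i,R}=w_R\prod_{j\ne i}(1-p_{j,R})$. By (5) and $\varphi(0)=0$, a damped response maximizes $\sum_Rr_{i,R}\,\varphi(p_{i,R})$. Shifting probability toward an action $o\in\mathcal A_i$ cannot increase this function, so
$$\sum_Rr_{i,R}\,\psi(p_{i,R})\,p_{i,R}\ \ge\sum_{R:\,R\cap o\ne\emptyset}r_{i,R}\,\psi(p_{i,R}). \tag{6}$$

**Private utility.** By (6),
$$\delta_i(S)=\sum_Rr_{i,R}\,p_{i,R}\ \ge\ \sum_Rr_{i,R}\Big(p_{i,R}+\psi(p_{i,R})\big(\mathbf 1[R\cap o\neq\emptyset]-p_{i,R}\big)\Big).$$
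If $R$ misses $o$, the expression in large parentheses is nonnegative because $\psi\le1$. If $R$ meets $o$, it is at least $\alpha^*$ by definition. Hence $\delta_i(S)\ge\alpha^*h_i(o)$.

**Social utility.** Let $q_R=\prod_j(1-p_{j,R})$ and $O=\bigcup_io_i$. We have
$$\sum_ir_{i,R}\,\psi(p_{i,R})\,p_{i,R}=w_R\,q_R\ln\frac1{q_R},$$
where both sides vanish if $q_R=0$. Also $r_{i,R}\,\psi(p_{i,R})\ge w_Rq_R$, because $\psi(p)\ge1-p$. Summing (6) over $i$ with $o=o_i$ therefore gives
$$\sum_Rw_R\,q_R\ln\frac1{q_R}\ \ge\sum_{R:\,R\cap O\ne\emptyset}w_R\,q_R .$$
It follows that
$$f(S)=\sum_Rw_R(1-q_R)\ \ge\ \sum_Rw_R\Big(1-q_R-q_R\ln\frac1{q_R}+q_R\mathbf 1[R\cap O\ne\emptyset]\Big).$$
On $[0,1]$ we have $q\ln(1/q)\le\min\{1-q,1/e\}$. So the expression in parentheses is always nonnegative, and it is at least $1-1/e$ when $R$ meets $O$. ∎

### E. Proof of Theorem 6

Averaging a response over the symmetries of $h_i$ gives another response, by convexity. In particular, if $h_i$ is additive, some response gives equal probability to nodes of equal value.

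**(a)** Take $L$ agents with a common pool of $L$ nodes, and let $F(X)=|X|$. If all agents play uniformly, each faces an additive function with equal values. This is therefore an equilibrium. Its value is $L(1-(1-1/L)^L)$, while the optimum is $L$. Apply Lemma 4 with $L$ and $K$ large.

**(b)** Let $L\ge2$, $\theta=1-1/L$ and $k\ge L$. Agent $i$ has the pool $\{v_1,\dots,v_{L-1},y_i\}$. Build the network of Lemma 4 with weight $1-1/K$ on each $\{v_j\}$ and weight $\theta^{i-1}-1/K$ on $\{y_i\}$. Counting the seed itself, $v_j$ is worth $K$ to the cascade that takes it, and $y_i$ is worth $K\theta^{i-1}$.

Let all agents play uniformly. Agent $i$ can take $v_j$ exactly when none of the agents $1,\dots,i-1$ selects it, which has probability $\theta^{i-1}$. Thus $h_i$ is additive with all values equal to $K\theta^{i-1}$, and we have an equilibrium. Its social utility is at most
$$K\sum_i\theta^{i-1}+|U|+M\le KL+|U|+M .$$
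If instead the last $L-1$ agents take distinct nodes $v_j$ and every other agent $i$ takes $y_i$, the social utility is at least $K\big(L-1+L(1-\theta^{k-L+1})\big)$. Letting $K$, then $k$, then $L$ tend to infinity gives the ratio $2$.

**(c)** The proof has four steps.

*Step 1: constants.* Let $J(p)=p+(1-p)\psi(p)$. It equals $1$ at both endpoints and is smaller in between, so it has a minimizer $p_0\in(0,1)$. Differentiation gives
$$p^2J'(p)=p-(1-p^2)\ln\frac1{1-p}.$$
Since $(1-p)\ln\frac1{1-p}\le1/e$, we get $p_0\le(1+p_0)/e$. Hence $p_0\le\frac1{e-1}<1-\frac1e$.

Put $z_0=1-p_0$, $\beta=\psi(p_0)$ and $s=1+\ln z_0$. Then
$$0<s<z_0\le\beta<1,\qquad\alpha^*=1-z_0(1-\beta),\qquad\beta-z_0=z_0(\beta-s). \tag{7}$$
The last identity restates $\beta p_0=z_0\ln(1/z_0)$. Further define
$$z_1=\frac{1-\alpha}{1-\beta}<z_0,\qquad\eta=(z_0-z_1)(\beta-s)\in(0,1),\qquad W=1/\eta .$$

*Step 2: the instance.* Fix a large integer $L$. Agent $0$ has the pool $\{v_0,v_1,\dots,v_L\}$. Consider the additive function $h$ with value $1$ at $v_0$ and $\beta$ at every other node of this pool. The rule has a response to $h$ that gives probability $1-z$ to $v_0$ and $z/L$ to each other node. This response is $\alpha$-approximate, so $1-z(1-\beta)\ge\alpha$, that is, $z\le z_1$. Put
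$$D=\beta-z(1-s)\in(0,1),\qquad s'=1-D/W\in(0,1).$$
The number $z$ may depend on $L$. All terms $o(\cdot)$ below refer to $L\to\infty$ and are uniform in $z\in[0,z_1]$.

Each agent $i\in\{1,\dots,L\}$ has its own pool $\{(i,1),\dots,(i,L)\}$. Let $S$ be the full-strategy in which these agents play uniformly and agent $0$ plays the response above.

Let $Q_j(\tau)$ be a random set containing each node $(i,j)$ with $i\ne j$ independently with probability $\tau$. Under $S$, it contains no seed with probability
$$\kappa(\tau)=(1-\tau/L)^{L-1}=e^{-\tau}+o(1).$$
To *spread* weight $w$ over a random set means to add $w\Pr[\text{the set equals }R]$ to each $w_R$. With $j$ uniform on $\{1,\dots,L\}$, define $F$ as follows:

- spread $W_1=\dfrac1{(1-1/L)\,\kappa(s)}$ over $\{v_0,(j,j)\}\cup Q_j(s)$;
- spread $W_2=\beta/\kappa(1)$ over $\{v_1\}\cup Q_j(1)$;
- spread $W_3=W/\kappa(s')$ over $\{(j,j)\}\cup Q_j(s')$;
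- give weight $\beta$ to each of $\{v_2\},\dots,\{v_L\}$.

*Step 3: making $S$ an equilibrium.* Each of these sets meets each pool in at most one node, so every agent faces an additive function. By the choice of $W_1$ and $W_2$, agent $0$ faces exactly $h$.

For an agent $i\ge1$, the node $(i,i)$ occurs in the first and third families and has value $(z+W+o(1))/L$. A node $(i,j)$ with $j\ne i$ occurs in all three families and has value
$$\frac{zs+\beta+Ws'+o(1)}L=\frac{z+W+o(1)}L .$$
Add weights of size $o(1/L)$ to the singletons $\{(i,j)\}$ to make these values exactly equal. Each added weight affects only the owner of that node. Together they change $F(S)$ by $o(1)$, since only $L$ such nodes are seeded. Now $S$ is an equilibrium of the rule.

*Step 4: its value.* The seeds $v_1,(1,1),\dots,(L,L)$ are feasible and cover weight at least
$$P=W_1+W_2+W_3=e^s+e\beta+We^{s'}+o(1).$$
Under $S$, the three families leave uncovered the expected weights $z$, $\beta+o(1)$ and $W+o(1)$. The singletons contribute $z\beta+o(1)$. Thus
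$$F(S)=P-z-\beta-W+z\beta+o(1).$$
Using $e^{s-1}=z_0$, the bound $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and (7), we obtain
$$\begin{aligned}F(S)-\Big(1-\frac1e\Big)P&=z_0+We^{-D/W}-W-z+z\beta+o(1)\\&\le z_0-\beta+z(\beta-s)+\frac1{2W}+o(1)\\&=-(z_0-z)(\beta-s)+\frac\eta2+o(1)\\&\le-\frac\eta2+o(1).\end{aligned}$$
Fix $L$ so that this is negative, and apply Lemma 4. Scaling by $K$ preserves the equilibrium, and for large $K$ we get $\gamma(S)<(1-1/e)\gamma(\Omega)$. ∎
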